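# Pool Testing with Variants: A Sharp Cut-off for Approaching the Entropy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disease may come in several variants, each of which reacts to some of $m$ available assays. We study adaptive pool testing in which a test applies one assay to one pool, and every individual's reactions must be determined without error. Tests are noiseless and pools are unrestricted. Individuals are independent, with a common law of reactions that is known but otherwise arbitrary. Let $p$ be the prevalence and $L=\log_2(1/p)$.

We show that there is a cut-off at $m=L/2$ as $p\to0$. If $m\le(1/2-\delta)L$ for a fixed $\delta>0$, then for every law the optimal expected number of tests exceeds the entropy by at most $p^{\Omega(\delta^2)}$ per infected individual. If $m/L\to\alpha>1/2$, some laws force an excess proportional to $L$, and we determine the largest possible constant.

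We also find the exact leading term of the optimal cost when $m$ is proportional to $L$ and an infected individual reacts to each assay independently with a fixed probability $\theta\in[1/2,1)$. This result covers a standard model of household infections. Finally, we show that the entropy bound is never attained exactly when all reaction patterns are possible and the all-positive pattern is likelier than each pattern missing one assay.

**Keywords:** Pool Testing, Variants, Co-infection, Information Theory, Adaptive Strategies

## 1 Introduction

Brier, Dervishi, Géraud-Stewart, Naccache and Yifrach-Stav [5] describe pool testing strategies that come within 1% of the entropy bound for a single disease, over a wide range of risk levels. They close by asking for the optimal strategy when there are two variants, a generic assay and a specific assay. They also ask what happens when the variants can coexist.

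We treat this question at low prevalence, for arbitrary panels of assays. The natural approach is to find the infected individuals first and to type them afterwards. It can be far from optimal, because confirming a reaction that is almost certain costs a whole test and yields almost no information.

Our algorithms type the infected individuals *before* locating them. Locating one takes about $L$ balanced tests, of which about $L/2$ are positive. If the assay is changed after each positive answer, these same tests can serve as confirmations. This suggests that $L/2$ assays can be handled with no loss, and we prove that this is the true cut-off.

### 1.1 Variants and Shannon Entropy

The *signature* of an individual is the vector $X\in\{0,1\}^m$ of its reactions to the assays. Signatures are independent with a known law $\mu$. An individual is *infected* if $X\ne0$, and $p=\mu(X\ne0)\in(0,1)$ is the prevalence. A test consists of an assay $j$ and a pool. It is positive exactly when some member of the pool has $X_j=1$. Pool sizes and retests are unlimited.

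An algorithm must identify all signatures on every input of positive probability. Let $T_n(\mu)$ be the least expected number of tests for $n$ individuals. Randomisation does not lower this number, so all algorithms below are deterministic. By subadditivity, the cost per individual is
$$C(\mu)=\lim_n T_n(\mu)/n=\inf_n T_n(\mu)/n .$$
Shannon's bound reads $C(\mu)\ge H(\mu)$. We measure the worst excess *per infected individual* by
$$\Delta(p,m)=\sup_\mu\frac{C(\mu)-H(\mu)}{p},$$
where $\mu$ ranges over all laws on $\{0,1\}^m$ with prevalence $p$.

Logarithms are binary, $L=\log(1/p)$, and $h$ is the binary entropy. The function $\eta(\pi)=h(\pi)/\pi$ decreases strictly from $2$ to $0$ on $[1/2,1]$. For $a>0$ and $w\ge0$, put
$$\Phi(a,w)=\begin{cases}a&\text{if }2w\le a,\\ w/\pi,\ \text{ where }\pi\in(1/2,1)\text{ solves }w\,\eta(\pi)=a,&\text{if }2w>a.\end{cases}$$
This function is continuous and homogeneous of degree one.

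**Theorem 1 (arbitrary laws).** *There are absolute constants $K,c>0$ such that:*

1. *If $1\le m\le L/2$, then $\Delta(p,m)\le KL^3\exp\big(-c(L-2m)^2/L\big)$.*
2. *If $m\ge L/2+1$, then $\Delta(p,m)\ge(2m-L-2)^2/(12m)$.*
3. *If $p\to0$ and $m/L\to\alpha\in(0,\infty)$, then $\Delta(p,m)=\big(\Phi(1,\alpha)-1+o(1)\big)L$.*

Thus the excess passes from vanishing to unbounded within a window of width $O(\sqrt{L\log L})$ around $m=L/2$. For the two-variant problem of [5], and for every other fixed panel, part 1 gives
$$C(\mu)=H(\mu)+O(p^{1+c'})$$
for some $c'>0$, uniformly in the proportions of the variants.

Next, let $\mu_{p,\theta}$ be the law of prevalence $p$ in which an infected signature consists of $m$ independent Bernoulli($\theta$) bits, conditioned not to be all zero.

**Theorem 2 (independent reactions).** *Fix $\theta\in[1/2,1)$ and $\alpha\in(0,\infty)$. If $p\to0$ and $m/L\to\alpha$, then*
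$$C(\mu_{p,\theta})=(1+o(1))\;p\,\Phi\big(L+mh(\theta),\,\theta m\big).$$
*In particular, $C/H\to1$ if and only if $\alpha(2\theta-h(\theta))\le1$.*

A signature can also be read as the statuses of the $m$ members of a household. A test may then take the OR of any set of bits, and we call such tests *mixed*. Theorems 1 and 2 also hold for mixed tests, since their lower bounds allow them and their algorithms do not need them.

Our last result shows that the error term in Theorem 1 cannot be removed in general. Write $\mathbf 1$ for the all-ones signature and $e_j$ for the unit vectors.

**Theorem 3 (coexisting variants).** *Let $m\ge2$, and let each test use one assay. If $\mu$ has full support and $\mu(\mathbf 1)>\mu(\mathbf 1-e_j)$ for every $j$, then $C(\mu)>H(\mu)$.*

### 1.2 Context and Related Work

*One disease.* The entropy bound and binary splitting go back to Sobel and Groll [10], and [3] surveys the field. The guarantees of Hwang [7] and Allemann [4] exceed the information bound by a constant per infected individual. The best nested procedure loses about $0.03$ tests per infected individual as $p\to0$, by the formula of Zaman and Pippenger [12]. Aldridge [2] obtains an efficiency above 95% for all $p\le1/2$. The case $m=1$ is included in Theorem 1, but our subject is $m\ge2$.

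*Correlated statuses.* The law $\mu_{p,\theta}$ is the symmetric probabilistic household model of Nikolopoulos et al. [8]. Their main adaptive algorithm finds the infected households and then tests their members one by one, which takes about $L+m$ tests per infected household. They note that this matches the information bound when about half of each such household is infected. For $\theta=0.9$ and $m=L$, this method costs $2L$ and the entropy bound is about $1.47L$. Theorem 2 gives the optimum, about $1.51L$.

Ahn, Chen and Özgür [1] obtain order-optimal bounds in some regimes of a block model. For arbitrary priors, Nikpey, Sarkar and Saeedi Bidokhti [9] give upper bounds of the order of the entropy plus the number of infections, together with examples in which the entropy is not tight. These results leave constant factors open. To our knowledge, the cut-off and the constants above are new.

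*Borrowed ideas.* Re-pooling, and the completion of a pool with material from another search, are used throughout [5]. Step 3 of our typing algorithm is a form of the interval algorithm of Han and Hoshi [6]. The need for private tests, used in Lemma 2, is a standard observation in pool testing.

## 2 Preliminaries

We write $M=m+L$ and $x_+=\max(x,0)$. The letter $c$ denotes a positive constant that may change from line to line. Constants are absolute in Sections 2 and 3. We use the standard inequalities (see [11])
$$\frac{(2x-1)^2}{2\ln2}\le1-h(x)\le(2x-1)^2. \tag{1}$$
The second says that $h(x)\ge4x(1-x)$.

### 2.1 Waste and Private Tests

The *risk* $r_t$ of the $t$-th test is its probability of being positive, given the earlier answers. Its *waste* is $1-h(r_t)$. A test of risk $1/2$ is *fair*.

**Lemma 1.** *If an algorithm stops almost surely, after $T$ tests, then*
$$\mathbb E\,T=\mathbb E[-\log\Pr(\text{transcript})]+\mathbb E[\text{total waste}].$$

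*Proof.* We have $-\log\Pr(\text{transcript})=\sum_t-\log\Pr(\text{answer }t\mid\text{earlier answers})$. The terms are nonnegative, and the $t$-th has conditional mean $h(r_t)$. ∎

For an algorithm that identifies $n$ signatures, the first term equals $nH(\mu)$. A test is *private* for a bit if that bit is the only 1 among the bits tested. Let $|X|$ be the number of ones in $X$.

**Lemma 2.** *If $\mu$ has full support, then $C(\mu)\ge\Phi(H(\mu),\mathbb E|X|)$, even when mixed tests are allowed.*

*Proof.* Every bit equal to 1 has a private test, since otherwise changing it to 0 would leave the transcript unchanged. With $w=\mathbb E|X|$, the number $T_+$ of positive tests therefore satisfies $\mathbb E\,T_+\ge nw$.

We may assume that $2w>H(\mu)$. Let $\pi>1/2$ solve $w\eta(\pi)=H(\mu)$. We have $h(r)\le r\log\frac1\pi+(1-r)\log\frac1{1-\pi}$ for all $r$. Summing over the tests and taking expectations gives
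$$nH(\mu)\le\mathbb E\,T\cdot\log\frac1{1-\pi}-\mathbb E\,T_+\cdot\log\frac{\pi}{1-\pi}.$$
Hence
$$\mathbb E\,T\cdot\log\frac1{1-\pi}\ge nw\Big(\eta(\pi)+\log\frac\pi{1-\pi}\Big)=\frac{nw}{\pi}\log\frac1{1-\pi}.\qquad∎$$

### 2.2 Blocks and Windows

We shall divide the population into blocks that rarely contain two infected individuals. Given a slack parameter $d$ with $1\le d\le L/6$, put
$$\ell=\lfloor L-d\rfloor,\qquad N=2^\ell,\qquad s=\frac{Np}{1-p+Np}\le Np\le2^{-d}.$$
A block of $N$ individuals, conditioned to have at most one infected member, has one with probability $s$. Let $\mu_*=(1-s)\delta_0+s\,\mu(\,\cdot\mid X\neq0)$.

We design our algorithms in a *continuous model* with $B$ independent blocks. Each block has a signature $X\sim\mu_*$ and an independent position $U$, uniform on $[0,1)$. It is a *carrier* if $X\ne0$. A test chooses an assay $j$ and, in each block, a finite union of intervals. It is positive if some block has $X_j=1$ and has $U$ in its chosen set. All intervals have the form $[a,b)$.

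A state is *clean* if the inputs consistent with the answers so far form a product over the blocks, where each factor prescribes some bits of $X$ and requires $U$ to lie in an interval $Q$. We call $Q$ the *window* of the block and $\Lambda=\log(1/|Q|)$ its *depth*. In a clean state the blocks are independent, and each $U$ is uniform on its window and independent of $X$.

A *typing algorithm* stops almost surely, and whenever it stops the state is clean and all signatures are known. Non-carriers then have depth 0. Depth is a limited resource, because a real block has only $\ell$ bits of position.

## 3 Algorithms for Arbitrary Laws

### 3.1 Basic Algorithms

**Algorithm $\mathcal T_\pi$ (typing).** The parameter is $\pi\in[1/2,1)$. There are $m$ rounds. Round $j$ starts in a clean state with $X_1,\dots,X_{j-1}$ known in every block, and it determines $X_j$.

For each block, let $r$ be the current conditional probability that $X_j=1$. Blocks with $r\in\{0,1\}$ at the start skip the round. Every other block keeps an *open part* $S$, which is the final segment of its window that has not yet tested negative with assay $j$. Initially $S=Q$. Given $X_j=1$, the position is uniform on $S$.

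All tests in the round use assay $j$. A block found to have $X_j=0$ keeps its old window, since these tests then say nothing about its position. Steps 1 and 2 treat each block separately.

*Step 1.* While $r>\pi$, test the initial fraction $\pi/r$ of $S$. This test has risk $\pi$. If it is positive, then $X_j=1$, the tested piece becomes the window, and the block has finished the round. Otherwise remove the piece from $S$ and replace $r$ by $(r-\pi)/(1-\pi)$. Each negative answer at least doubles $1-r$, so the loop is finite.

*Step 2.* If the block is unfinished and $1-\pi<r\le\pi$, test $S$. This determines $X_j$. If $X_j=1$, the new window is $S$.

*Step 3.* The unfinished blocks now have $0<r\le1-\pi$. Lay their open parts end to end. Call a point *active* if it is the position of a block with $X_j=1$. Let $F(z)$ be the probability that some active point precedes $z$. This function is continuous, strictly increasing, and affine on each open part.

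Use $F$ as the coordinate. The line becomes $[0,R)$ with $R<1$, and block $b$ occupies an interval $D_b$. The first active point $Y$ satisfies $\Pr(Y<y)=y$ for $y\le R$, and the question "$Y<y$?" is a single test. When there is no active point, we regard $Y$ as uniform on $[R,1)$.

Start from $J=[0,1)$. Ask whether $Y<y$, where $y$ is the smaller of $R$ and the midpoint of $J$, and keep the corresponding part of $J$. Repeat until one of the following happens.

- We learn that $Y\ge R$. Then all the remaining blocks have $X_j=0$, and the round ends.
- The interval $J$ lies inside some $D_b$. Then the blocks before $b$ have $X_j=0$, and block $b$ has $X_j=1$, with the window corresponding to $J$. The answers impose no condition on the blocks after $b$. These are re-pooled, and Step 3 starts again with them.

The round ends almost surely, and it ends in a clean state. So $\mathcal T_\pi$ is a typing algorithm.

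**Algorithm $\mathcal R$ (rounding a depth).** A carrier is eventually located by halving its window, which loses a fraction of a test unless its depth is an integer. This algorithm makes the depth of one carrier an integer, with the help of a second carrier that reacts to a common assay. Let their positions be $U,U'$ and their windows $Q,Q'$. There are two kinds of states.

*One rectangle.* The pair $(U,U')$ is uniform on $Q\times Q'$. If $|Q|$ is a power of two, stop. Otherwise split $Q$ into intervals $A$ and $\bar A$, where $|A|$ is the largest power of two below $|Q|$. As $|A|>|Q|/2$, we can split $Q'$ into intervals $J_1$ and $J_2$ with $|A||J_2|=|Q||Q'|/2$. Test whether $U\in\bar A$ or $U'\in J_1$. A negative answer leaves $A\times J_2$, and we stop. A positive answer leaves
$$(Q\times J_1)\cup(\bar A\times J_2).$$

*Two rectangles.* Take a rectangle of largest area. Choose an initial segment $J$ of its second factor such that the part of the rectangle over $J$ has half the total area. Test whether $U'\in J$. A positive answer leaves one rectangle. A negative answer leaves a union of the same form, or one rectangle. Continue from the resulting state.

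### 3.2 The Compound Algorithm

Given a typing algorithm, we test a real population of $n=BN$ individuals as follows. Put $k=Bs$. Place the members of each block at the points $0,1/N,\dots,(N-1)/N$. Carry out a continuous test by pooling the individuals placed in the tested sets.

1. **Type.** Run the typing algorithm.
2. **Round.** Group the carriers by the index of their first 1. In each group, use $\mathcal R$ to round the depth of each carrier in turn, with the next carrier as helper. The last carrier of each group is not rounded.
3. **Locate.** Halve each carrier's window, using an assay to which it reacts, until the length is at most $1/N$. The window then contains at most one individual. Give that individual the signature of the block, and declare everyone else healthy.
4. **Verify.** Apply each assay to the pool of all individuals declared healthy.

We *abort* if stages 1–3 would need more than $k^2$ tests, if their answers fit no continuous input, if a final window contains nobody, or if a verification test is positive. After an abort we start afresh, with repeated binary splitting for each assay. If $I$ individuals are infected, this fallback uses at most
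$$m(I+1)(\lceil\log n\rceil+1) \tag{2}$$
tests.

The output is always correct. Indeed, if the verification passes, each block has at most one infected member, who can only be the declared one. The answers were then those of a valid continuous input, so the signatures found in stage 1 are right.

### 3.3 Complexity Analysis

**Lemma 3.** *Suppose that $s\le1-\pi$. The expected waste of $\mathcal T_\pi$ is at most $Bs\cdot m(1-h(\pi))/\pi+2m$. The final depth of each block satisfies*
$$\mathbb E\big[(\Lambda-m\eta(\pi)-d)_+\mid X\ne0\big]=O\big(m\,e^{-cd^2/(m+d)}\big).$$

*Proof. Waste.* A block whose known bits are all zero has $r\le s$, so only carriers are tested in Steps 1 and 2. Each such test wastes at most $1-h(\pi)$, and it finishes the block's round with probability at least $\pi$. A carrier thus receives at most $1/\pi$ of these tests per round on average.

In Step 3, a test is fair unless $R$ lies below the midpoint of $J$. In that case it ends the round with probability above $1/2$. So Step 3 has at most two unfair tests per round on average. This proves the first claim.

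*Depth gained in one round.* Condition on the history at the start of round $j$. Let $Q^+$ be the next window of a given block, and let $Z=\log(|Q|/|Q^+|)$. Then $Z=0$ if $X_j=0$ or the block skips the round. We show that
$$\Pr(Z>z\mid X_j=1)\le6\cdot2^{-z}\qquad\text{and}\qquad\mathbb E\,Z\le\eta(\pi). \tag{3}$$

Suppose first that the block is found positive in Step 3, with open part $S$. We claim that
$$|Q^+|\ge\tfrac12\operatorname{dist}(U,\partial S). \tag{4}$$
The interval preceding the final $J$ contains $Y$ and is not contained in $D_b$. If the last cut was at a midpoint, an endpoint of $D_b$ therefore lies within $2|J|$ of $Y$. If the last cut was at $R$, then $R$ is an endpoint of both $J$ and $D_b$. Since $F$ is affine on $S$, (4) follows.

If instead the block is found positive in Step 1 or 2, then $Q^+$ is at least half of the current open part. That part contains $U$ and extends to the right end of $Q$.

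In all cases, $2|Q^+|$ is at least the distance from $U$ to the nearer of two points fixed at the start of the round. One is the right end of $Q$. The other is the left end of the open part that remains if all answers in Step 1 are negative. Given $X_j=1$, the position $U$ is uniform on $Q$, so $\Pr(|Q^+|<x|Q|\mid X_j=1)\le2x+4x$. This is the tail bound in (3).

For the mean, consider a moment at which the open part is $S$ and the probability of $X_j=1$ is $r$. Let
$$g=\mathbb E\big[1_{\{X_j=1\}}\log(|S|/|Q^+|)\big],$$
conditionally on the answers so far. We prove $g\le\eta(\pi)$ by backward induction over Step 1.

In Step 2, $g=0$. In Step 3, (4) gives $|Q^+|/|S|\ge V/4$, where $V=2\operatorname{dist}(U,\partial S)/|S|$ is uniform on $(0,1)$ given $X_j=1$. Hence, by (1),
$$g\le(2+\log e)\,r\le4(1-\pi)\le\eta(\pi).$$
In Step 1, let $g'$ be the value after a negative answer. Then
$$g=\pi\log\frac r\pi+(r-\pi)\log\frac r{r-\pi}+(1-\pi)g'=r\,h(\pi/r)+(1-\pi)g'.$$
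The function $r\mapsto r\,h(\pi/r)$ is increasing, so $g\le h(\pi)+(1-\pi)\eta(\pi)=\eta(\pi)$. This proves (3).

*Total depth.* Use $e^x\le1+x+x^2e^x/2$ for $x\ge0$. By (3), there is an absolute $K_0\ge2$ such that, conditionally on the past,
$$\mathbb E\,e^{\lambda Z}\le\exp\big(\lambda\eta(\pi)+K_0\lambda^2\big)\qquad(0<\lambda\le1/4).$$
A carrier gains no depth before the round of its first 1. In that round, the tail bound gives $\mathbb E[e^{\lambda Z}\mid X_j=1]=O(1)$. Afterwards it is known to be a carrier, so conditioning on this fact changes nothing. Therefore
$$\mathbb E[e^{\lambda\Lambda}\mid X\ne0]=O\big(\exp(\lambda m\eta(\pi)+K_0m\lambda^2)\big).$$
To conclude, apply $x_+\le e^{\lambda x}/\lambda$ with $\lambda=d/(2K_0(m+d))$. ∎

**Lemma 4.** *Algorithm $\mathcal R$ has no waste and ends in a clean state. Its number $\tau$ of tests satisfies $\Pr(\tau>x)\le2\cdot2^{-x/5}$, and neither depth grows by more than $\tau$.*

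*Proof.* Each test halves the area of the set of possible pairs $(U,U')$. So each test is fair, and the two depths, which cannot decrease, grow by $\tau$ in total. From either kind of state, the algorithm stops within two tests with probability at least $1/4$. Hence $\Pr(\tau>x)\le(3/4)^{\lfloor x/2\rfloor}\le2\cdot2^{-x/5}$. ∎

The next lemma carries any typing algorithm from the continuous model to real populations.

**Lemma 5.** *Let $1\le d\le L/6$, $0\le\omega\le M$ and $\varepsilon\ge2^{-d/5}$. Suppose that for every $B$ there is a typing algorithm with expected waste at most $Bs\omega+2m$, under which every block satisfies*
$$\mathbb E\big[(\Lambda-(L-6d))_+\mid X\ne0\big]\le\varepsilon.$$
*Then $(C(\mu)-H(\mu))/p\le\omega+O(M^{5/2}\varepsilon^{1/8})$.*

*Proof.* The fallback alone, with $n=\lceil1/p\rceil$, gives
$$C(\mu)/p=O(mL)\qquad\text{whenever }L\ge1. \tag{5}$$
So we may assume $\varepsilon\le1$. Run the compound algorithm with $B=\lceil\varepsilon^{-1/4}/s\rceil$. Then
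$$\varepsilon^{-1/4}\le k\le2\varepsilon^{-1/4},\qquad k\le np\le2k,\qquad\log n=O(L).$$

*The continuous run.* Consider stages 1–3 on a random continuous input, with no limit on the number of tests. Let $T^*$ be their number of tests, and let $\Lambda'$ denote a block's depth after stage 2. Each carrier takes part in at most two calls of $\mathcal R$. Lemma 4 thus gives
$$\mathbb E[(\Lambda'-(L-4d))_+\mid X\ne0]=O(\varepsilon).$$
Since $\ell-d-1\ge L-4d$, we obtain
$$\Pr(\Lambda'>\ell-d\mid X\ne0)=O(\varepsilon),\qquad\mathbb E[(\Lambda'-\ell)_+\mid X\ne0]=O(\varepsilon). \tag{6}$$

After stage 2 the transcript has probability $\prod_b\mu_*(X_b)2^{-\Lambda'_b}$, where $b$ ranges over the blocks. By Lemma 1, stages 1 and 2 cost on average at most
$$BH(\mu_*)+\sum_b\mathbb E\,\Lambda'_b+k\omega+2m.$$
Stage 3 costs $\lceil\ell-\Lambda'\rceil_+$ tests per carrier, and $\Lambda'$ is an integer for all but at most $m$ carriers. The depths cancel when we add the two costs, and (6) gives
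$$\mathbb E\,T^*\le H^*+k\omega+3m+O(k\varepsilon),\qquad H^*=BH(\mu_*)+k\ell. \tag{7}$$
Moreover $H^*\le k(\log(e/s)+m+\ell)=O(kM)$, so $\mathbb E\,T^*=O(kM)$.

*Comparing entropies.* Let $\mathcal E$ be the event that no real block has two infected members. Then $\Pr(\mathcal E^c)\le B(Np)^2/2\le k\varepsilon$. The entropy of the real population conditioned on $\mathcal E$ is exactly $H^*$. Hence $nH(\mu)\ge\Pr(\mathcal E)H^*$, and
$$H^*\le nH(\mu)+O(k^2\varepsilon M)=nH(\mu)+O(M). \tag{8}$$

*Comparing runs.* Draw the continuous input independently of $\mathcal E$. On $\mathcal E$, generate the real population by giving each carrier's signature to the individual at $\lfloor NU\rfloor/N$. This has the correct conditional law.

Say that the runs *match* if $\mathcal E$ holds and each of these points lies in its block's window after stage 2 of the continuous run. Given that window, the point falls outside it with probability at most $2^{\Lambda'-\ell}$. By (6) and a union bound, the runs fail to match with probability $O(k\varepsilon)$.

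If the runs match, they receive the same answers in stages 1 and 2, because the state reached is clean. Stages 1–3 then cost at most $T^*$, and there is no abort unless $T^*>k^2$. If they do not match, these stages cost at most $k^2$.

By Markov's inequality, an abort has probability $O(k\varepsilon+M/k)=O(M/k)$. The quantity (2) has root mean square $O(mkL)$. By the Cauchy–Schwarz inequality, the fallback adds $O(M^{5/2}\sqrt k)$ expected tests. With (7) and (8),
$$T_n(\mu)\le\mathbb E\,T^*+O(k^3\varepsilon)+m+O(M^{5/2}\sqrt k)\le nH(\mu)+k\omega+O(M^{5/2}\sqrt k).$$
Subtract $nH(\mu)$ and divide by $np\ge k$. ∎

### 3.4 The Cut-off Point

*Proof of Theorem 1. Upper bounds.* Suppose that $d\ge1$, $2^{-d}\le1-\pi$ and $m\eta(\pi)+7d\le L$. Since $(1-h(\pi))/\pi\le1$, Lemmas 3 and 5 apply to every law and give
$$\Delta(p,m)\le m\,\frac{1-h(\pi)}{\pi}+O\big(M^3e^{-cd^2/(m+d)}\big). \tag{9}$$

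For part 1, take $\pi=1/2$ and $d=(L-2m)/7$, so that $m+d\le L$. If this $d$ is below 1, the claim follows from (5).

For part 3, let $\pi_0=1/2$ if $\alpha\le1/2$. Otherwise let $\pi_0$ solve $\alpha\eta(\pi_0)=1$. Fix $\pi\in(\pi_0,1)$ and put $d=L^{2/3}$. The conditions of (9) hold for small $p$, and its error term tends to 0. Letting $\pi\downarrow\pi_0$ gives
$$\limsup\frac{\Delta(p,m)}{L}\le\alpha\,\frac{1-h(\pi_0)}{\pi_0}=\Phi(1,\alpha)-1.$$

*Lower bounds.* Put $L'=h(p)/p$, so that $L\le L'<L+2$. Apply Lemma 2 to $\mu_{p,\theta}$, and let $\theta\to1$ with $p$ and $m$ fixed. The entropy tends to $pL'$ and $\mathbb E|X|$ tends to $pm$. Thus
$$\Delta(p,m)\ge\Phi(L',m)-L'.$$
This completes part 3.

For part 2, let $\pi>1/2$ solve $m\eta(\pi)=L'$. By (1),
$$2m-L'=\frac m\pi\big((2\pi-1)+(1-h(\pi))\big)\le\frac{2m(2\pi-1)}{\pi}.$$
Using (1) again,
$$\Delta(p,m)\ge\frac{m(1-h(\pi))}{\pi}\ge\frac{\pi(2m-L')^2}{8m\ln2}\ge\frac{(2m-L-2)^2}{12m}.\qquad∎$$

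## 4 Algorithms for Independent Reactions

Under $\mu_{p,\theta}$, the bits that follow the first 1 of a signature are independent Bernoulli($\theta$) variables. This lets us postpone an assay and return to it later, so that nearly all typing tests have the same risk. In this section constants may depend on $\theta$, $\alpha$ and $\pi$.

### 4.1 Algorithm $\mathcal P_\pi$

The parameter is $\pi\in[1/2,\theta]$. First run $\mathcal T_{1/2}$, but withdraw each block as soon as its first 1 is found. By the proof of Lemma 3, this has expected waste at most $2m$, and a carrier's depth then exceeds $z$ with probability at most $6\cdot2^{-z}$.

Now treat each carrier separately. It has $m'\le m$ unknown bits, which we resolve in *passes*. At the start of a pass, $U$ is uniform on the window $Q$, and the unresolved bits are independent Bernoulli($\theta$) variables, independent of $U$.

1. For each unresolved $j$ in turn, choose a cut $z_j$ with $\Pr(U<z_j\mid\text{answers so far})=\pi/\theta$. Test $Q\cap[0,z_j)$ with assay $j$. We call these the *main* tests.
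2. The cuts divide $Q$ into at most $m+1$ intervals. Find the one containing $U$ by binary search, using the assay of the first 1. It becomes the new window.

If the new window lies to the left of $z_j$, then $X_j$ equals the answer to its main test and is resolved. Otherwise that test was negative whatever the value of $X_j$, and the bit is left for the next pass. The state is clean again, so the assumption made at the start of a pass is restored.

### 4.2 Complexity Analysis

When the main test for $j$ is made, $X_j$ is independent of $U$ and the earlier answers. So every main test has risk exactly $\pi$. Each unresolved bit is resolved during a pass with probability $\pi/\theta\ge1/2$. There are therefore more than $t$ passes with probability at most $m2^{-t}$, and $\mathcal P_\pi$ is a typing algorithm.

*Waste.* Let $T_+$ and $T_-$ count a carrier's positive and negative main tests. A positive main test resolves its bit as a 1, and every 1 is resolved in this way. Hence $T_+$ is binomial with parameters $m'$ and $\theta$, and the expected number of main tests is $\theta m'/\pi$. The binary searches use $O(\log^2m)$ tests on average. So the expected waste of $\mathcal P_\pi$ is at most $Bs\omega+2m$, where
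$$\omega=\theta m\,\frac{1-h(\pi)}\pi+O(\log^2m). \tag{10}$$

*Depth.* Let $G_t$ be minus the logarithm of the probability of the interval found in pass $t$, given the answers preceding that binary search. There are at most $m+1$ intervals, so $\Pr(G_t>y)\le(m+1)2^{-y}$.

Let $\Lambda_1$ be the depth gained during the passes. Their transcript has conditional probability
$$\theta^{T_+}(1-\theta)^{m'-T_+}2^{-\Lambda_1}=\pi^{T_+}(1-\pi)^{T_-}2^{-\sum_tG_t}. \tag{11}$$
The left side describes the final clean state, and the right side multiplies the probabilities of the successive answers.

Let $x\ge m^{2/3}$. Each of the following statements fails with probability $O(x^2e^{-c\sqrt x})$.

- We have $|T_+-\theta m'|\le x$. This is Hoeffding's inequality.
- We have $T_++T_-\le\lceil(\theta m'+2x)/\pi\rceil$. The main answers form an initial segment of an independent Bernoulli($\pi$) sequence. If the first statement holds and this one fails, the first $\lceil(\theta m'+2x)/\pi\rceil$ terms contain at most $\theta m'+x$ positives, and Hoeffding's inequality applies again.
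- There are at most $\sqrt x$ passes, and each has $G_t\le\sqrt x$.
- The depth before the passes is at most $x$.

When all four hold, (11) bounds the final depth by
$$\Lambda\le m'\big(\theta\eta(\pi)-h(\theta)\big)+O(x)\le m\big(\theta\eta(\pi)-h(\theta)\big)+O(x). \tag{12}$$
The second inequality uses $\theta\eta(\pi)\ge\theta\eta(\theta)=h(\theta)$.

*Proof of Theorem 2.* We have $H(\mu_{p,\theta})/p=L+mh(\theta)+O(1)$ and $\mathbb E|X|/p=\theta m+o(1)$. Lemma 2 gives the lower bound.

For the upper bound, let $\pi_0=1/2$ if $\alpha(2\theta-h(\theta))\le1$. Otherwise let $\pi_0\in(1/2,\theta)$ solve $\alpha(\theta\eta(\pi_0)-h(\theta))=1$. Fix $\pi\in(\pi_0,\theta]$, or take $\pi=1/2$ if $\theta=1/2$. In each case
$$\alpha(\theta\eta(\pi)-h(\theta))<1.$$

Put $d=L^{2/3}$. The main term of (12) lies below $L-6d$ by a positive multiple of $L$. Integrating the tail bound gives
$$\mathbb E[(\Lambda-(L-6d))_+\mid X\ne0]\le e^{-c\sqrt L}$$
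for small $p$. Lemma 5 applies with $\varepsilon=e^{-c\sqrt L}$ and with $\omega$ as in (10). It yields
$$\frac{C(\mu_{p,\theta})}p\le L+mh(\theta)+\theta m\,\frac{1-h(\pi)}{\pi}+o(L).$$
Divide by $L$, let $p\to0$, and then let $\pi\to\pi_0$. The right side tends to $\Phi(1+\alpha h(\theta),\alpha\theta)$, as required. The last assertion of the theorem holds because $\Phi(a,w)>a$ exactly when $2w>a$. ∎

## 5 Coexisting Variants

A generic assay and an assay specific to the second variant cannot distinguish that variant alone from a co-infection. So we consider one specific assay per variant. Theorem 3 then applies whenever all four statuses occur and co-infection is more frequent than each single infection.

The obstruction is that any test meant to confirm a reaction may be masked by another infected individual. By the time this is discovered, the reaction may be too likely to be tested fairly.

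*Proof of Theorem 3.* Put
$$\kappa=\min_j\frac{\mu(\mathbf 1)}{\mu(\mathbf 1)+\mu(\mathbf 1-e_j)}\in(\tfrac12,1),\qquad\gamma=\frac{\log\mu(\mathbf 1)}{\log\kappa}.$$
Let $\beta>0$ be the least probability under $\mu$ that a bit equals 1, given any values of the other bits. Fix an algorithm for $n$ individuals. Call a test *heavy* if its risk is at least $\kappa$, and *light* otherwise.

The bit $(i,j)$ is *cleared* once individual $i$ has been in a negative test with assay $j$. Changing an uncleared bit from 0 to 1 does not change the transcript so far. This gives the following fact.

**(F)** Given the transcript so far and all other bits, an uncleared bit equals 1 with at least its prior conditional probability.

Fix $i$. Let $\mathcal A_i$ be the event that $i$ has signature $\mathbf 1$, and let $n_i$ be the number of light tests containing $i$.

*There are few light tests.* Follow the logarithm of the posterior probability of $\mathcal A_i$, conditionally on $\mathcal A_i$. At every test its expected increment is a relative entropy, hence nonnegative. A light test containing $i$ is positive, and it raises this logarithm by at least $\log(1/\kappa)$. The logarithm starts at $\log\mu(\mathbf 1)$ and never exceeds 0. Hence $\mathbb E[n_i\mid\mathcal A_i]\le\gamma$.

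*They can all be masked.* Call $(i,j)$ *proved* once $i$ has been in a positive test with assay $j$ whose other members are all cleared for $j$. By full support, at the end of the algorithm every 0 is cleared and every 1 has a private test. So every 1 is eventually proved.

A test can only cause bits of its own assay to become proved. On $\mathcal A_i$ there is therefore a first time $\tau$ at which exactly $m-1$ bits of $i$ are proved. Let $j$ be the remaining assay.

Let $n_i'\le n_i$ count the light tests with assay $j$ that contain $i$ up to time $\tau$. They were all positive, and $(i,j)$ is not proved. So each contains another individual who is not cleared for $j$, and we choose one such individual from each. Let $\mathcal G_i$ be the event that all the chosen individuals react to assay $j$.

Apply (F) to these individuals one at a time. Given $\mathcal A_i$ and the transcript up to $\tau$, the event $\mathcal G_i$ has probability at least $\beta^{n_i'}$. By Jensen's inequality,
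$$\Pr(\mathcal A_i\cap\mathcal G_i)\ge\mu(\mathbf 1)\,\beta^{\gamma}.$$

*Masking forces waste.* On $\mathcal A_i\cap\mathcal G_i$, consider a private test of $(i,j)$. If it occurs by time $\tau$, it is heavy, because each light candidate contains a second 1. If it occurs later, all the other bits of $i$ are known to be 1, and (F) shows that its risk is at least $\kappa$. It is heavy in both cases.

A test is private for at most one bit, so the expected number of heavy tests is at least $n\mu(\mathbf 1)\beta^\gamma$. Each wastes at least $1-h(\kappa)$. Lemma 1 now gives
$$C(\mu)-H(\mu)\ge(1-h(\kappa))\,\mu(\mathbf 1)\,\beta^{\gamma}>0.\qquad∎$$

## 6 Open Questions

- Fix $m$ and the proportions of the nonzero signatures, subject to the hypotheses of Theorem 3. As $p\to0$, our bounds place $C(\mu)-H(\mu)$ between $2^{-O(L^2)}$ and $O(p^{1+c})$. What is its true order?
- Theorem 2 assumes $\theta\ge1/2$. For $\theta<1/2$, Theorem 1 gives the leading term when $\alpha\le1/2$. What is it for larger $\alpha$?
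- Our results are asymptotic, and the algorithms use large pools and many retests. How does the cut-off move under dilution, test errors, or the urgency constraints of [5]?
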